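# The Directed Dominating Set problem at large connectivity: True and false fixed points of warning propagation

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Warning Propagation · 3 Fixed Points on the Erdős–Rényi Digraph · 4 Discussion

## Abstract

Warning propagation estimates the size $\gamma$ of a minimum dominating set of a digraph by the energy of a fixed point. On Erdős–Rényi digraphs the iteration is reported to stop converging at mean connectivity 3.704. We ask which fixed points exist far beyond this value, and what their energies are. For the binomial random digraph with $N$ vertices and arc density $\alpha$, we prove that each of the following holds with probability tending to one as $N\to\infty$ and then $\alpha\to\infty$. (1) There is an attracting fixed point whose energy is exactly $\gamma$. There is another whose energy is exactly the packing number $\rho$, which is smaller by a factor of about $\alpha/4$. (2) The lowest energy of a fixed point is asymptotically $\rho/2$, and there are exponentially many attracting fixed points near any given multiple of $\rho$ strictly between $\rho/2$ and $\rho$. (3) No fixed point has energy density between $A(\ln\alpha)^2/\alpha^2$ and $0.9/\alpha$, where $A$ is an absolute constant.

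**Keywords:** directed minimum dominating set, packing number, Erdős–Rényi digraph, warning propagation, complexity.

## 1 Introduction

Let $D$ be a digraph on $V=\{1,\dots,N\}$, and let $K_a$ consist of the vertex $a$ and its predecessors. A *dominating set* is a vertex set that meets every $K_a$. A *packing* is a vertex set $P$ for which the sets $K_p$, $p\in P$, are disjoint. We write $\gamma$ for the smallest size of a dominating set and $\rho$ for the largest size of a packing, so that $\rho\le\gamma$.

The cavity method estimates $\gamma$ by passing messages along the arcs. Its zero temperature form is warning propagation (WP), which Habibulla [1] derived for this problem, following work on vertex covers and hitting sets [3,4]. He reports that on the Erdős–Rényi (ER) digraph WP converges only below the core percolation threshold of [2], at mean connectivity $C\approx3.704$. Above it he uses survey propagation, a statistical description of WP fixed points, and places the ground state at the energy where the complexity vanishes.

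This raises a question about the fixed points themselves. *Beyond the threshold, do they exist, do they attract, and which values can their energy take?* We study it for large constant $C$. With probability close to one, an attracting fixed point gives $\gamma$ exactly. However, exponentially many other attracting fixed points have energies of order $\gamma/C$. The lowest energy is asymptotically half the packing number, and a forbidden interval separates these false fixed points from the true one.

Several earlier works are close to ours. Rigorous analyses of WP treat random initial messages with a stable limiting distribution [6], or planted formulas [7]. From [7] we borrow the division into a self-sustaining part and a residual forest. Our peeling procedures are variants of whitening [8], which has been used to find frozen solutions of random satisfiability [9] and to determine the independence number of random regular graphs of large degree [10]. Fixed points that describe no solution have been observed numerically in satisfiability, under the name of false covers [11]. Finally, the zero temperature equations for set packing in [5], restricted to 0–1 messages, agree with ours after a change of variables. This is why packings appear below. We do not know of an earlier proof, for a covering problem on a random graph, of the lowest fixed point energy or of a gap below the ground state.

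Section 2 describes the fixed points on an arbitrary digraph and gives a criterion for attraction. Section 3 states and proves the results for the ER digraph. Section 4 discusses their meaning and their limits.

## 2 Warning Propagation

Everything in this section is deterministic.

### 2.1 General Equations

The *factor graph* has a variable node and a constraint node for each vertex. Variable $i$ is joined to constraint $a$ when $i\in K_a$. The edge from variable $a$ to constraint $a$ is the *own edge* of $a$, and the other edges correspond to arcs. Each edge carries two messages in $\{0,1\}$, which are updated by

$$
u_{a\to i}=\prod_{j\in K_a\setminus\{i\}}r_{j\to a},\qquad
r_{i\to a}=\prod_{b\ne a:\ i\in K_b}(1-u_{b\to i}).\tag{1}
$$

We say that $a$ *warns* $i$ if $u_{a\to i}=1$. A *schedule* updates some set of messages at each step and updates every message infinitely often. This includes parallel and sequential updating.

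Eliminating the own edges gives equations (8) and (9) of [1]. On an arc $(i,a)$, the value $u_{a\to i}=1$ is the first type warning $p^{0,1}_{a\leftarrow i}=1$, and $r_{i\to a}=1$ is the second type warning $p^{0,1}_{i\to a}=0.5$. Only these two bits feed back into those equations. The *energy* of a fixed point is

$$
E=\#\{i:\ i\text{ is warned}\}-\#\{\text{arcs }(i,a):\ u_{a\to i}=r_{i\to a}=1\}.\tag{2}
$$

This is equation (13) of [1], with each vertex contributing at most one, as in equation (39) there.

At a fixed point, let $V_0$, $V_*$ and $V_1$ be the sets of variables that receive no warning, one warning, and at least two warnings. WP interprets these as the vertices lying in no, in some, and in every minimum dominating set. Call a constraint a *star* if all its incoming messages equal 1.

**Lemma 1.** *At every fixed point:*

*(a) the stars form a packing, and their sets $K_a$ partition $V_*$;*

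*(b) every other constraint contains an element of $V_1$ or two elements of $V_*$;*

*(c) every $i\in V_1$ lies in two constraints whose other elements all belong to $V_0$;*

*(d) $E=|V_1|+\#\{\text{stars}\}$.*

*Proof.* We have $r_{i\to a}=1$ exactly when no constraint other than $a$ warns $i$. Hence a star warns all its variables, and no other constraint warns them. Conversely, if $a$ is the only constraint warning $i$, then $a$ is a star. This proves (a).

If $a$ is not a star, it follows that $r_{i\to a}=1$ exactly when $i\in V_0$. So $a$ contains a variable outside $V_0$. If it contains only one, it warns that variable, which then lies in $V_1$. This proves (b). It also proves (c), because the constraints warning an element of $V_1$ are not stars.

The edges with $u=r=1$ are the $|V_*|$ edges of the stars. Each star has one own edge, so (2) gives (d). ∎

Equations (1) make sense for any subfamily $R$ of the constraints, and we use (d) to define the energy there. We call $R$ a *forest* if these constraints, with their edges and variables, form a forest. Let $\gamma(R)$ be the least number of variables meeting all constraints of $R$, and let $\rho(R)$ be the largest size of a packing in $R$. The next lemma is standard. Compare [15] for the equality $\gamma=\rho$ on directed trees.

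**Lemma 2.** *On a forest $R$, WP converges to a unique fixed point from every start and under every schedule. Its energy is $\gamma(R)=\rho(R)$.*

*Proof.* By induction on the size of the subtree behind a message, each message settles to a value independent of the start.

Root each tree at a variable. Select every variable that is warned by a child constraint, and pick one such constraint for it. A constraint with no selected child warns its parent, so the selected variables meet all constraints. A constraint with a selected child does not warn its parent, so the picked constraints are disjoint. The number of selected variables therefore equals both $\gamma(R)$ and $\rho(R)$. These variables are the elements of $V_1$ and the parents of the stars. ∎

### 2.2 Traps

A trap is a set $W$ of variables, together with prescribed messages on some of their edges, which we call *pins*. We need two kinds.

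A *covering trap* is a disjoint union $W=O\cup Z$ with two properties:

- every constraint meeting $Z$ also meets $O$;
- every $i\in O$ lies in at least two constraints $a$ with $K_a\setminus\{i\}\subseteq Z$.

For $i\in O$ we pin all $r_{i\to a}$ to 0, and we pin $u_{a\to i}$ to 1 whenever $K_a\setminus\{i\}\subseteq Z$. For $j\in Z$ we pin all $r_{j\to a}$ to 1 and all $u_{a\to j}$ to 0. The *size* of the trap is $|O|$.

A *packing trap* is given by a packing $Q$ such that no constraint outside $Q$ has exactly one element in $W=\bigcup_{p\in Q}K_p$. For $p\in Q$ and $i\in K_p$, we pin both $u_{a\to i}$ and $r_{i\to a}$ to 1 if $a=p$, and to 0 otherwise. The *size* is $|Q|$.

The *residual* $R$ of a trap is the family of constraints disjoint from $W$. A *subtrap* is a trap of the same kind with $O'\subseteq O$ and $Z'\subseteq Z$, or with $Q'\subseteq Q$.

We say that a fixed point *survives* a set $X\subseteq V$ if WP returns to it, under every schedule, after arbitrary changes to the messages on the edges at the variables in $X$.

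**Lemma 3.** *Suppose the residual $R$ of a trap is a forest. Then, under every schedule, all starts that respect the pins converge to one fixed point. Its energy is the size of the trap plus $\gamma(R)=\rho(R)$.*

*If a trap has a subtrap that avoids $X$ and has a forest as its residual, then its own residual is a forest and its fixed point survives $X$.*

*Proof.* Substitution in (1) shows that each pin is forced by the other pins, so the pins never change.

Suppose $a$ meets $W$ and contains some $j\notin W$. Then $a$ receives a pinned 0, so $u_{a\to j}=0$ from its first update onward. After these updates, the messages on $R$ follow WP on $R$ alone, and Lemma 2 applies. All remaining $r$ messages then settle, followed by all remaining $u$ messages. Their limits do not depend on the start.

Outside the forest, a covering trap contributes the set $O$ to $V_1$ and no stars. A packing trap contributes the stars $Q$ and nothing to $V_1$. Lemma 1(d) gives the energy.

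A subtrap has a larger residual, and its pins are among those of the trap. Both traps therefore have the same fixed point. Changes at $X$ leave the pins of the subtrap intact. ∎

## 3 Fixed Points on the Erdős–Rényi Digraph

In this section each ordered pair of distinct vertices is an arc independently with probability $\alpha/N$. This is the binomial version of the ensemble in [1,2], with mean connectivity $C=2\alpha$. We state the results, estimate $\gamma$ and $\rho$, construct the two kinds of trap, and finally exclude certain energies.

### 3.1 Main Results

Throughout, $\alpha$ is a large constant and $N$ is large in terms of $\alpha$. "Whp" means with probability tending to one as $N\to\infty$. The symbol $o_\alpha(1)$ denotes a quantity that vanishes when $N\to\infty$ and then $\alpha\to\infty$. We omit harmless roundings and put

$$\lambda=N\,\frac{\ln\alpha}{\alpha^2}.$$

Let $X$ contain each vertex independently with probability $\alpha^{-10}$, independently of $D$. A fixed point on a given digraph is *$\varepsilon$-attracting* if it survives $X$ with probability at least $1-\varepsilon$. Such a fixed point recovers from arbitrary damage at a positive fraction of randomly chosen vertices.

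**Theorem 1.** *Let $0<\varepsilon<1$ and $\alpha\ge\alpha_0(\varepsilon)$. For large $N$, with probability at least $1-\varepsilon$, there are $\varepsilon$-attracting fixed points with energies exactly $\gamma$ and exactly $\rho$, and*

$$\gamma=(1\pm\varepsilon)\,\alpha\lambda,\qquad \rho=(4\pm\varepsilon)\,\lambda .$$

**Theorem 2.** *Let $2<x<4$, $0<\varepsilon<1$ and $\alpha\ge\alpha_0(x,\varepsilon)$. For large $N$, with probability at least $1-\varepsilon$, the number of $\varepsilon$-attracting fixed points with energy $(x\pm\varepsilon)\lambda$ is at least*

$$\exp\{(2x-x^2/2-\varepsilon)\,\lambda\ln\alpha\}.$$

**Theorem 3.** *There is an absolute constant $A$ with the following property. For $0<\varepsilon<1$ and $\alpha\ge\alpha_0(\varepsilon)$, whp no fixed point has*

$$E\le(2-\varepsilon)\lambda\qquad\text{or}\qquad A\lambda\ln\alpha\le E\le0.9\,N/\alpha .$$

Together these show that, with probability $1-o_\alpha(1)$,

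$$\min_{\text{fixed points}}E=\Big(\frac12+o_\alpha(1)\Big)\rho=\frac{2+o_\alpha(1)}{\alpha}\,\gamma.\tag{3}$$

Theorems 1 and 2 cannot hold whp for fixed $\alpha$. With probability bounded away from zero, $D$ has a component that is a directed triangle. A message sent around that component is negated three times, so no fixed point exists.

Besides Chernoff bounds, we use three inequalities for independent coordinates.

- **Harris [16].** For binary coordinates, conditioning on a decreasing event cannot raise the probability of an increasing event.
- **Bounded differences [17].** If each of $N$ coordinates affects $f$ by at most 1, then each tail of $f-\mathbb Ef$ beyond $t$ has probability at most $e^{-2t^2/N}$.
- **Talagrand [18, Section 7.7].** If in addition the event $f\ge k$ can always be certified by $k$ coordinates, then $\mathbb P(f\le k-t\sqrt k)\,\mathbb P(f\ge k)\le e^{-t^2/4}$.

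### 3.2 Domination and Packing Numbers

Both estimates use Frieze's combination of a second moment with concentration [12]. For the undirected analogues see [13,14]. Note that the sets $K_a$ are independent.

**Lemma 4.** *Put $k_1=\frac N\alpha(\ln\alpha-\frac32\ln\ln\alpha+1)$. For $0<\varepsilon<1$ and large $\alpha$, whp $(1-\varepsilon)\alpha\lambda\le\gamma\le k_1$.*

*Proof.* Let $Y$ count the dominating sets of size $k$, and put $z=(1-\alpha/N)^k$. Then $\mathbb EY=\binom Nk(1-z)^{N-k}$. For $k=(1-\varepsilon)\alpha\lambda$ this is at most $\exp\{O(N\ln^2\alpha/\alpha)-N\alpha^{\varepsilon-1}/3\}$, which gives the lower bound.

Now take $k=k_1-N/\alpha$, so that $z\sim(\ln\alpha)^{3/2}/\alpha$, and put $w=(1-\alpha/N)^{-1}$. For two $k$-sets with $\ell$ common elements, the probability that both dominate, divided by $(1-z)^{2(N-k)}$, is

$$\Big(1+\frac{z^2(w^\ell-1)}{(1-z)^2}\Big)^{N-2k+\ell}\le\exp\{2Nz^2(w^\ell-1)\}.$$

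For $\ell\le k/2$ the last exponent is at most $2\alpha z^{3/2}\ell\le h\ell$, where $h=\alpha^{-2/5}$. The overlap of two uniform $k$-sets satisfies $\mathbb Ee^{h\ell}\le\exp\{(e^h-1)k^2/N\}$. Overlaps $\ell>k/2$ contribute at most $2^k(k/N)^{k/2}e^{2Nz}\le1$ to $\mathbb EY^2/(\mathbb EY)^2$. Hence

$$\mathbb P(\gamma\le k)\ge(\mathbb EY)^2/\mathbb EY^2\ge\exp(-N\alpha^{-2.3}).$$

Changing one $K_a$ changes $\gamma$ by at most 1. Bounded differences gives $\mathbb E\gamma\le k+N\alpha^{-1.15}$, and then $\gamma\le k_1$ whp. ∎

**Lemma 5.** *Let $0\le\theta<1$ and $\varepsilon>0$, and let $\Lambda$ be a fixed set of $\alpha^{-\theta}N$ vertices. For large $\alpha$, whp the largest packing contained in $\Lambda$ has size $(4-2\theta\pm\varepsilon)\lambda$.*

*Proof.* Put $k=x\lambda$ and $\sigma=\alpha k/N$, so that $N\sigma^2=kx\ln\alpha$. A $k$-set is a packing exactly when each outside vertex sends at most one arc into it and each inside vertex sends none. This has probability $\exp\{-N\sigma^2/2+O(N\sigma^3)\}$. Since $\binom{|\Lambda|}k=\alpha^{(2-\theta+o_\alpha(1))k}$, the first moment excludes every fixed $x>4-2\theta$.

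Now let $x>0$ and $d=2-\theta-x/2>0$. Take two $k$-sets with $\ell=tk$ common elements. A vertex outside both sends at most one arc into each with limiting probability

$$e^{-(2-t)\sigma}\big[(1+(1-t)\sigma)^2+t\sigma\big]=\exp\{(-1+t^2/2)\sigma^2+O(\sigma^3)\}.$$

The number $Y$ of packings of size $k$ in $\Lambda$ therefore satisfies

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^{O(N\sigma^3)}\sum_{\ell=0}^k\min\Big\{1,\Big(\frac{ek}{t|\Lambda|}\Big)^{\ell}\Big\}\,\alpha^{xt\ell/2},$$

where the term $\ell=0$ equals 1. A term with $t\ge\alpha^{-d/2}$ is at most $(ex\alpha^{-d/2}\ln\alpha)^\ell\le1$. Every other term is at most $\exp(kx\alpha^{-d}\ln\alpha)$. Also $N\sigma^3=o_\alpha(1)k$. Thus $\mathbb P(Y>0)\ge e^{-\zeta k}$ for some positive $\zeta=\zeta(\alpha)$ tending to 0.

The largest packing size changes by at most 1 when one $K_a$ changes, and a packing certifies itself. Talagrand's inequality shows that this size is below $(1-3\sqrt\zeta)k$ with probability at most $e^{-5\zeta k/4}$. ∎

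### 3.3 The Fixed Point of a Minimum Dominating Set

List the subsets of $V$ in a fixed order of increasing size, and let $\Gamma$ be the first that dominates. A constraint $a$ is *private* to $i$ if $K_a\cap\Gamma=\{i\}$. Call $i\in\Gamma$ *weak* if it has at most two private constraints.

Although $\Gamma$ depends on the whole digraph, the absence of an earlier dominating set is a decreasing event. This lets us control the weak vertices jointly.

**Lemma 6.** *Let $F$ be a set of $f$ vertices, $1\le f\le2N/\alpha^2$. Let $T$ be a set of possible arcs such that $F$ and $T$ together involve at most $N/2$ vertices. For large $\alpha$,*

$$\mathbb P(|\Gamma|\le k_1\text{ and all of }F\text{ is weak}\mid T\subseteq D)\le\alpha^{-10f}.$$

*Proof.* Condition throughout on $T\subseteq D$, and let $c$ denote a small absolute constant. Let $J$ be the set of uninvolved vertices with exactly one predecessor in $F$. Its size is binomial with mean at least $0.45\alpha f$. So $|J|\ge\alpha f/3$ except with probability $e^{-c\alpha f}$.

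Fix $S\supseteq F$ with $|S|\le k_1$. Suppose we expose all arcs outside a set $\mathcal A$, and the exposed arcs already make $S$ dominating. Then $\{\Gamma=S\}$ is a decreasing event in the arcs of $\mathcal A$. By Harris's inequality, conditioning on it does not raise the probability of any increasing event. We use this twice.

First let $\mathcal A$ consist of the possible arcs from $F$ to $S$ that are not in $T$. They do not affect whether $S$ dominates, and their expected number is at most $f\ln\alpha$. Given $\Gamma=S$, we therefore have $|J\cap S|\le\alpha f/6$ except with probability $e^{-c\alpha f}$.

Next expose the arcs leaving $F$, which determines $J$, and suppose $|J\setminus S|\ge\alpha f/6$. Let $\mathcal A$ consist of the possible arcs from $S\setminus F$ to $J\setminus S$. They do not affect whether $S$ dominates, because $F$ dominates $J$. If $\Gamma=S$, each $a\in J\setminus S$ that receives none of them is private to a vertex of $F$. Before conditioning on $\Gamma=S$, the number of such $a$ is binomial with mean at least

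$$\frac{\alpha f}6\Big(1-\frac\alpha N\Big)^{k_1}\ge\frac f{18}(\ln\alpha)^{3/2}.$$

If all of $F$ is weak, this number is at most $2f$. That event is increasing and has probability at most $\exp\{-cf(\ln\alpha)^{3/2}\}$.

Averaging over $S$ and adding the three bounds proves the lemma. ∎

*Proof of Theorem 1, domination part.* Call a variable a *seed* if it is weak or lies in $X$. Let $H$ be the smallest subgraph of the factor graph that contains the seeds and contains every nonbacktracking walk of length at most 8 whose ends lie in $H$.

**Step 1: $H$ is a forest with probability $1-o_\alpha(1)$.** Start from the isolated seeds and add the required walks one at a time. Each walk brings at most seven new nodes. As long as the result is a forest, each new walk joins different components, so a component with $s$ seeds has at most $8s-7$ nodes. When a cycle first appears, its component has at most $8s$ nodes.

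In that component, identify the variable and the constraint of each vertex and discard own edges. The result is connected and still has a cycle, possibly formed by two opposite arcs. Deleting surplus arcs leaves a connected subdigraph with $v$ vertices, $v$ arcs and at least $v/8$ seeds.

By Lemma 4, whp $|\Gamma|\le k_1$. Lemma 6 with $T=\emptyset$ shows that whp there are at most $N/\alpha^2$ weak vertices, since $\binom Nf\alpha^{-10f}\to0$ for $f=N/\alpha^2$. Also $|X|\le N/\alpha^2$ whp. We may therefore assume $v\le16N/\alpha^2$.

There are at most $\binom Nv v^{v-2}2^{v-1}v^2\le(2eN)^v$ possible subdigraphs. Choose $\lceil v/8\rceil$ seeds in one of them, and specify which are weak and which lie in $X$. By Lemma 6, the total probability is at most

$$\sum_{v\ge2}(2eN)^v\Big(\frac\alpha N\Big)^v2^v\,(2\alpha^{-10})^{v/8}=o_\alpha(1).$$

**Step 2: $H$ defines a covering trap avoiding $X$.** Let $O$ consist of the variables of $\Gamma$ outside $H$, and let $R$ be the family of constraints missing $O$. Put

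$$Z=V\setminus\Big(\Gamma\cup X\cup\bigcup_{a\in R}K_a\Big).$$

A constraint meeting $Z$ is not in $R$, so it meets $O$. The constraints disjoint from $O\cup Z$ are exactly those of $R$, and each of them contains a variable of $\Gamma\cap H$.

Let $i\in O$, and let $b$ be private to $i$ with some $j\in K_b\setminus(Z\cup\{i\})$. Since $j\notin\Gamma$, either $j\in X$, or $j$ lies in some $a\in R$ containing a variable $y\in\Gamma\cap H$. So $i,b,j$ or $i,b,j,a,y$ is a nonbacktracking walk from $i$ to $H$. Two different such constraints $b$ would give a nonbacktracking walk of length at most 8 through $i$, forcing $i\in H$. As $i$ is not weak, it has three private constraints, and at least two of them lie in $Z\cup\{i\}$.

**Step 3: if $H$ is a forest, so is $R$.** All constraints of $R$ and their variables lie within distance 2 of $H$. Suppose they contain a cycle. Since $H$ is an induced forest, the cycle has a node outside $H$. Take a node $w$ of the cycle farthest from $H$. Its two neighbours on the cycle have shortest paths to $H$ that avoid $w$. These give a nonbacktracking walk of length at most 6 through $w$, contradicting $w\notin H$.

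**Step 4: conclusion.** Enlarging $X$ enlarges $H$ and shrinks both $O$ and $Z$. The trap built from $X$ is therefore a subtrap of the trap built from $X=\emptyset$, which depends only on $D$. By Lemma 3, with probability $1-o_\alpha(1)$ the latter has a fixed point that survives $X$. By Markov's inequality, this fixed point is $\varepsilon$-attracting with probability $1-o_\alpha(1)$ over $D$.

Its energy is $|O|+\gamma(R)$. This is at least $\gamma$, because $O$ together with any set meeting all constraints of $R$ dominates. It is at most $\gamma$, because $\Gamma\setminus O$ is such a set. Lemma 4 gives the size of $\gamma$. ∎

### 3.4 The Fixed Points of Packings

Fix $0\le\theta<1$, a number $0<\kappa\le(1-\theta)/4$, and an integer $L\ge1+3/\kappa$. Take $\Lambda$ as in Lemma 5. List its subsets in a fixed order of decreasing size, and let $P$ be the first packing. Put $U=\bigcup_{p\in P}K_p$.

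For $B\subseteq V$, let $P^B$ be the first packing in the list that avoids $B$. The observation we need is

$$P^B\text{ is determined by }(K_a)_{a\notin B},\qquad\text{and}\qquad P\cap B=\emptyset\ \Longrightarrow\ P=P^B.\tag{4}$$

In an upper bound, constraints unused by the optimum can thus be sampled after the optimum has been chosen.

Call a packing $P$ *regular* if

$$|U|\ge(4-2\theta-\kappa/2)\,\alpha\lambda,\qquad\sum_{p\in P}e^{|K_p|/\alpha}\le40\lambda.\tag{5}$$

Our $P$ is regular whp. Indeed, Lemma 5 gives $|P|=(4-2\theta\pm\kappa/8)\lambda$. By Chernoff bounds and the law of large numbers, the sum of $e^{|K_a|/\alpha}$ over all $a$ with $\big||K_a|-\alpha\big|>\kappa\alpha/16$ is whp at most $N\alpha^{-3}$. Both inequalities follow.

Call $b\notin P$ *light* if $|K_b\cap U|\le L$, and *heavy* otherwise. For a fixed set $U$ as large as in (5) and an independently sampled $K_b$,

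$$\mathbb P(|K_b\cap U|\le L)\le\mathbb P\big(\mathrm{Bin}(|U|-1,\alpha/N)\le L\big)\le\eta:=\alpha^{-4+2\theta+\kappa}.\tag{6}$$

This bound remains valid if some arcs into $b$ are conditioned to be present. By (4), (6) and Markov's inequality, with probability $1-o_\alpha(1)$ there are at most $N/\alpha^2$ light constraints.

**Peeling.** First delete from $P$ every $p$ for which $K_p$ meets $X$. Then, while some $b\notin P$ has exactly one element in the union of the surviving sets $K_p$, delete the corresponding $p$ and call $b$ its *trigger*. A constraint is a trigger at most once.

The result $Q(X)$ is a packing trap avoiding $X$. Peeling never deletes a member of a packing trap that lies in $P$ and avoids $X$, since the first such deletion would contradict the trap property. In particular $Q(X)\subseteq Q(\emptyset)$. The residual $R$ of $Q(X)$ consists of $P\setminus Q(X)$ and a family $R'$ of constraints outside $P$, which includes all triggers.

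**Witnesses.** In the factor graph, contract each $p\in P$ with its variables to a single node, called a *block*, and keep parallel edges. Blocks and variables outside $U$ are called *cells*. The *seeds* are now the light constraints and the blocks meeting $X$.

A *witness* is a connected subgraph of this multigraph in which every non-seed cell has degree at least 2, and which satisfies

$$g\in\{1,2\},\qquad s\ge1,\qquad t\le\frac s{L-1}+g-1.\tag{7}$$

Here $s$ counts its seeds, $t$ counts its heavy constraints, and $g$ is its number of edges minus its number of nodes plus one.

**Lemma 7.** *If there is no witness, then $R$ is a forest and $|R'|$ is at most twice the number of seeds.*

*Proof.* Order $R'$ by listing the triggers as they were used, followed by the other members. Every heavy $b\in R'$ has at least $L$ edges to blocks that are seeds or have an earlier trigger.

Start with the isolated seeds and process the heavy members of $R'$ in order. For each $b$, choose $L$ such edges. Attach any of their blocks not yet present as a leaf to its trigger, which is already present. Then add $b$ with the $L$ edges. While the graph remains a forest, each step merges $L$ components, so every component satisfies $s\ge1+(L-1)t$.

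Suppose a cycle first appears at a step joining $b$ to only $h<L$ components. The new component has $g=L-h$ and $s\ge h+(L-1)(t-1)$. If $g=1$, then (7) holds. Otherwise delete edges on cycles until $g=2$, and again (7) holds. Removing non-seed cells of degree one gives a witness.

So the construction ends in a forest containing $R'$, and the bound on $|R'|$ follows. Suppose that $R$ has a cycle. Contracting disjoint trees preserves the existence of a cycle, so the multigraph has a cycle whose constraints lie in $R'$. Add it to our forest. The resulting component has $s\ge1+(L-1)t$. Reducing it to $g=1$ and pruning as before gives a witness. ∎

**Lemma 8.** *The probability that $P$ is regular and a witness exists is $o_\alpha(1)$.*

*Proof.* A *pattern* is a possible witness on the node set $\{1,\dots,n\}$. It records the kind of each node, which nodes are seeds, and which edges are own edges. Fix a pattern with $m$ constraints, $s_1$ light constraints and $s_2$ seed blocks.

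Choose the images $B$ of its constraints in at most $N^m$ ways. By (4) we may replace $P$ by $P^B$. Expose all $K_a$ with $a\notin B$, and suppose $P^B$ is regular. Each required arc into $B$ now has probability $\alpha/N$. By (6), the light constraints contribute a further factor $\eta^{s_1}$. We sum over the images of the cells and their edges. A cell of degree $d$ contributes as follows.

- *A variable outside $U$* has $d\ge2$ and contributes at most $N(\alpha/N)^d$. If it has an own edge, its image is determined, and the contribution is the smaller number $(\alpha/N)^{d-1}$.

- *A block with no own edge* contributes at most
$$\sum_{p\in P^B}\Big(\frac{\alpha|K_p|}N\Big)^d\le40\lambda\,d!\Big(\frac{\alpha^2}N\Big)^d,$$
by (5) and the inequality $y^d\le d!\,e^y$.

- *A block with $j\ge1$ own edges* must contain $j$ specified vertices of $B$. For these blocks we enlarge the sum from $P^B$ to $\Lambda\setminus B$, keeping their images distinct, and then average over the independent sets $K_p$. Given the $j$ required arcs, $\mathbb Ee^{|K_p|/\alpha}\le e^{2+(j+1)/\alpha}$. The contribution is therefore at most
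$$e^{O(d)}d!\,|\Lambda|\Big(\frac\alpha N\Big)^j\Big(\frac{\alpha^2}N\Big)^{d-j}.$$

The first two bounds are deterministic, so they can be applied before the averaging in the third. In all three cases the contribution is at most

$$e^{O(d)}\,d!\;\alpha^{1-\theta}\,(\alpha^2/N)^{d-1}.\tag{8}$$

A seed block must also meet $X$, which has probability at most $\alpha^{-10}|K_p|$, independently for different blocks. Using one higher moment of $|K_p|$ gives (8) with an additional factor $\alpha^{-9}$.

The sum of $d-1$ over the cells is $m+g-1$. This also bounds the number of non-seed cells. The expected number of copies of the pattern, on the event that $P$ is regular, is thus at most

$$e^{O(n)}\Big(\prod_{\text{nodes}}d!\Big)N^{1-g}\,\alpha^{(3-\theta)(m+g-1)}\,\eta^{s_1}\alpha^{-8s_2}
\ \le\ e^{O(n)}\Big(\prod_{\text{nodes}}d!\Big)\Big(\frac{\alpha^6}N\Big)^{g-1}\alpha^{-2\kappa s}.$$

Here we used $m=s_1+t$, condition (7), $3/(L-1)\le\kappa$ and $1-\theta\ge4\kappa$. Moreover $n\le2m+1+s_2\le7s$.

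There are $(n-2)!/\prod(d-1)!$ labelled trees with given degrees. The sum of $\prod d!$ over all labelled trees is therefore at most $8^nn!$. Adding at most two edges and recording the kinds of nodes and edges costs a factor $e^{O(n)}$. Each witness is counted under all $n!$ labellings of its nodes. The probability is consequently at most $\sum_{n\ge1}e^{O(n)}\alpha^{-2\kappa n/7}=o_\alpha(1)$. ∎

*Proof of Theorem 1, packing part.* A witness for $X=\emptyset$ is also a witness for $X$. By Lemmas 3, 7 and 8 and Markov's inequality, with probability $1-o_\alpha(1)$ the trap $Q=Q(\emptyset)$ has an $\varepsilon$-attracting fixed point. For this trap the only seeds are the light constraints, so with the same probability

$$|P\setminus Q|\le|R'|\le2N/\alpha^2=o_\alpha(1)\lambda.\tag{9}$$

The energy is $E=|Q|+\rho(R)$. The set $P\setminus Q$ is a packing in $R$, and the union of $Q$ with any packing in $R$ is a packing. Hence

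$$|P|\le E\le\min\{\rho,\ |P|+|R'|\}.\tag{10}$$

For $\theta=0$ we have $|P|=\rho$, so $E=\rho$. Lemma 5 gives its size. ∎

*Proof of Theorem 2.* Take $\theta=2-x/2$ and $\kappa\le\min\{\varepsilon/2,(1-\theta)/4\}$. Choose $\Lambda$ uniformly among the sets of size $\alpha^{-\theta}N$. By Lemma 5, (9), (10) and Markov's inequality, the following holds with probability $1-o_\alpha(1)$ over $D$. At least half of the sets $\Lambda$ yield an $\varepsilon$-attracting fixed point that has energy $(x\pm\kappa)\lambda$ and at least $(x-\kappa)\lambda$ stars in $\Lambda$.

Such a fixed point has at most $5\lambda$ stars, by Lemma 1(d). It can therefore serve at most a fraction $2^{5\lambda}\alpha^{-\theta(x-\kappa)\lambda}$ of the sets $\Lambda$. The number of distinct fixed points is at least $2^{-5\lambda-1}\alpha^{\theta(x-\kappa)\lambda}$. Since $\theta x=2x-x^2/2$, the theorem follows. ∎

### 3.5 Forbidden Energies

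*Proof of Theorem 3.* Put $M=\lambda\ln\alpha$. By Lemma 5, whp every packing has size at most $5\lambda$. There are at most $e^{10M}$ vertex sets $P$ of size at most $5\lambda$. For each of them put

$$U=\bigcup_{p\in P}K_p,\qquad\mu=\alpha|U|/N.$$

Let $J_0$ be the set of $a\notin U$ for which $K_a$ misses $U$. Let $J$ be the set of $a\notin U$ for which $K_a$ has at most one element in $U$.

The probability that $\sum_{p\in P}|K_p|$ exceeds $\alpha|P|+\varepsilon\alpha\lambda/2$ is at most $e^{-c\varepsilon^2\alpha\lambda}\le e^{-11M}$, where $c>0$ is absolute. So whp, for all $P$,

$$\mu\le(|P|/\lambda+\varepsilon/2)\ln\alpha.\tag{11}$$

Given the sets $K_p$, $p\in P$, the numbers $|J_0|$ and $|J|$ are binomial with $N-|U|$ trials. Their limiting success probabilities are $e^{-\mu}$ and $(1+\mu)e^{-\mu}$. By Chernoff bounds there is an absolute constant $A_0\ge1$ such that any binomial variable $Y$ satisfies $|Y-\mathbb EY|\le\mathbb EY/200+A_0M$, except with probability $2e^{-11M}$. Hence whp, for all $P$,

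$$|J_0|\le1.01Ne^{-\mu}+A_0M,\qquad|J|\ge0.99N(1+\mu)e^{-\mu}-A_0M.\tag{12}$$

Now expose also the arcs leaving $U$, which determines $J$. Arcs from $V\setminus U$ into $J$ remain unexposed. A given $k$-set in $V\setminus U$ therefore meets every constraint of $J$ with conditional probability at most

$$q_k^{\,|J|-k},\qquad q_k=1-(1-\alpha/N)^k.\tag{13}$$

Consider a fixed point with set of stars $P$ and with $|V_1|=k$. By Lemma 1 we have $U=V_*$ and $E=|P|+k$. The same lemma shows that $V_1$ meets every constraint of $J$, and that $|J_0|\ge2k$.

**Low energies.** Suppose $E\le(2-\varepsilon)\lambda$. Then (11) and (12) give $|J|-k\ge N\alpha^{-2+\varepsilon/2}/2$, and $q_k\le1/2$. There are at most $e^{20M}$ choices of $(P,V_1)$. Since $\alpha^{\varepsilon/2}$ is much larger than $\ln^2\alpha$, the union bound based on (13) tends to zero.

**The gap.** Put $A=100A_0+1$, and suppose $AM\le E\le0.9N/\alpha$. Then $k\ge100A_0M$. From $|J_0|\ge2k$ and (12) we obtain $Ne^{-\mu}\ge1.97k$. The function $y(1-\ln y)$ increases on $(0,1]$, so

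$$N(1+\mu)e^{-\mu}\ge1.97\,k\ln(N/k).$$

Since $N/k\ge\alpha$, the second inequality in (12) gives $|J|-k\ge1.94\,k\ln(N/k)$ for large $\alpha$. Also $q_k\le1-e^{-0.9}+o(1)<e^{-0.52}$. By (13), the probability for this value of $k$ is at most

$$e^{10M}\,(eN/k)^k\,(N/k)^{-1.008k}\le e^{-k}.$$

The sum over $k\ge M$ tends to zero. ∎

## 4 Discussion

We have shown that at large constant connectivity WP usually has attracting fixed points, including one whose energy is exactly the ground state energy. The failure of convergence reported in [1] is, in this regime, a property of the initial messages.

Our result also accounts for that failure from the most natural start. Let $\Phi$ be one parallel sweep of (1), viewed as a map on the $u$ messages. It reverses order, so every fixed point $u^*$ satisfies $\Phi^{2t}(0)\le u^*\le\Phi^{2t+1}(0)$. When the two fixed points of Theorem 1 exist, parallel iteration from the state without warnings therefore never converges.

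We have also shown that attraction does not certify the answer. By (3) and Theorem 2, the lowest energy at which attracting fixed points are exponentially numerous is about $2\gamma/\alpha$, where no dominating set exists. At large connectivity, a complexity that first becomes positive at $\gamma$ thus cannot count all fixed points, or even all attracting ones. This does not contradict the numerical ground state energies in [1], which follow one solution of the survey propagation equations for $C\le10$.

Our proofs give no explicit value of $\alpha_0$, and they say nothing about connectivities close to 3.704. They start from optimal dominating sets and packings, so they provide no efficient way to find the fixed points. It remains open where the lower band of energies ends, between $4\lambda$ and $A\lambda\ln\alpha$, and whether fixed points exist with energies of order $N/\alpha$.
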